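# HOW MUCH SKILL CAN VERIFICATION SUSTAIN WHEN THE AI KEEPS IMPROVING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Repairing an AI's errors gives a reviewer practice, so an improving AI removes the practice on which its own oversight depends. We determine how much skill survives. We model skill as a sum of practice traces that fade as power laws. As in the Pavlik–Anderson memory model, the exponent $d(\theta)$ of a trace depends on the skill $\theta$ at which it was formed. Detection is concave in skill. Suppose that the reviewer always verifies and that the AI's error rate $\varepsilon_t$ decreases to zero in an arbitrary, possibly history-dependent way. For continuous, strictly increasing $d$, we prove that skill almost surely tracks the solution of

$$d(\theta)+\frac{\log(1/\varepsilon_t)}{\log t}=1,$$

clipped to $[0,1]$, outside a set of tasks of logarithmic density zero. A vanishing stream of errors can therefore sustain an interior skill level forever. We then let the AI learn only from repairs, along a power-law learning curve that would give error $t^{-\beta+o(1)}$ with a perfect reviewer. If zero skill detects nothing and $d(0)<1$, its error is almost surely $t^{-\min\{\beta,\,1-d(0)\}+o(1)}$. In this closed loop we also find the optimal growth exponent of manual tasks plus AI errors, over all workflow policies. Always verifying attains it exactly when $\beta\le 1-d(0)$. Otherwise manual practice lowers the exponent, yet every policy attaining the optimum lets skill tend to zero on almost all tasks.

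## 1 INTRODUCTION

Human review protects users from an AI's errors, and it also supplies the corrections from which the AI improves. Both functions need a competent reviewer. Bainbridge (1983) observed that reliable automation withholds the experience that keeps its operators competent. Anonymous (2026) gives this observation a precise form for AI delegation: a reviewer receives generative practice only when an error occurs, is detected, and is repaired. In that model, the contribution of repair to long-run skill disappears as the error rate tends to zero.

That analysis holds the AI fixed and treats current skill as the entire state of memory. Deployed systems keep improving, often by learning from their reviewers. Human memory also consolidates, so that knowledge accumulated over a long period fades more slowly than an equal amount acquired yesterday. Errors thus become rarer while the reviewer comes to need fewer of them. *Which of these processes wins, and what happens to an AI whose progress depends on the outcome?*

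**Related work.** We take the three workflows and the repair mechanism from Anonymous (2026), which builds on Huang et al. (2026) and Huang & Vishnoi (2026). That paper leaves open an endogenous AI, forward-looking workflow choice, and separately evolving production and verification skills. Singh et al. (2026) study an improving AI over two periods. In their baseline, the engagement needed to preserve skill tends to one as failures vanish. Gan & Gan (2026) study investment in a depreciating stock of verification capacity. In these dynamic models, current skill summarizes the effect of past practice.

Our memory law generalizes that of Pavlik & Anderson (2005), which Anonymous (2026) cites to motivate its decay term. Trattner (2026) already uses Pavlik–Anderson traces in a process model of checking and retention. Blocki et al. (2013) count the deliberate rehearsals needed to supplement natural ones, in the setting of passwords. Our AI learning curve follows Hutter (2021). We know of no earlier limit theorem for this memory law under a vanishing or endogenous stream of practice.

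**Our contributions.** All results concern the stochastic task-level process of Section 2 and involve no mean-field approximation.

Theorem 3.1 identifies the skill sustained by verification for every AI whose error rate decreases to zero. If $\varepsilon_t=t^{-\alpha+o(1)}$ and $d$ is strictly increasing, the limit is the level at which the forgetting exponent equals $1-\alpha$. It does not depend on the detection function, the strength of each practice event, the initial training, or any constant factor in the error rate.

Theorem 3.2 closes the loop, assuming a power-law learning curve, no detection at zero skill, and $d(0)<1$. The AI keeps its own scaling exponent up to $1-d(0)$. Beyond that point its exponent is set by human forgetting alone.

Theorem 3.3 optimizes over all workflow policies in this loop, charging for manual tasks and AI errors. For strictly increasing $d$, the skill left by verification alone is the highest skill compatible with the optimal cost exponent. Corollary 3.4 gives the manual work needed to hold a higher level.

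Section 4 treats reviewers who may stop verifying, separate production and verification skills, and arbitrary forgetting curves. One consequence is that a faster-learning AI can stall at a positive error rate while a slower one converges to zero error.

## 2 MODEL

**Workflows and practice.** Tasks are indexed by $t=1,2,\dots$. The history before task $t$ determines the reviewer's skill $\theta_t\in[0,1]$, the AI's error probability $\varepsilon_t\in(0,1]$, and the workflow $A_t$. The workflow is manual work $M$, verified delegation $V$, or pure delegation $P$. A *policy* is any rule for choosing $A_t$ from the history, with $A_1=M$.

Let $X_t\in\{0,1\}$ indicate practice on task $t$. Given the history, $X_t=1$ with probability

$$q_t=\begin{cases}1,&A_t=M,\\ \varepsilon_t\,r(\theta_t),&A_t=V,\\ 0,&A_t=P.\end{cases}$$

Practice under $V$ is called a *repair*. Let $m_T$ and $R_T$ count the manual tasks and repairs up to task $T$, and let $N_T=m_T+R_T$.

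The detection function $r:[0,1]\to[0,1]$ is continuously differentiable, nondecreasing and concave, with $r(1)>0$. Hence

$$r(1)x\le r(x)\le r(0)+r'(0)x.\tag{1}$$

**Memory.** Each practice event leaves a trace, and skill is the sum of the traces:

$$\theta_t=\sum_{s<t}X_s\,g_s\,(t-s)^{-d(\theta_s)}.\tag{2}$$

We make two assumptions.

1. The forgetting exponent $d:[0,1]\to(0,\infty)$ is continuous and nondecreasing. We write $d_0=d(0)$.
2. The gains $g_s\in[0,1]$ follow any rule, based on the history through task $s$, that keeps $\theta_t\le1$. For each $x<1$ there is $g(x)>0$ such that $g_s\ge g(x)$ whenever $\theta_s\le x$.

An increasing $d$ expresses the spacing effect: practice is less durable when it arrives while skill is already high.

In the Pavlik–Anderson model, memory strength is $S_t=\sum_{s<t}X_s(t-s)^{-(d_0+cS_s)}$ with $c>0$. This quantity is bounded. Choose $y\ge0$ with $d_0+cy\ge2$. The traces formed at strength at most $y$ total at most $y+1$, as one sees by looking at the last of them. The others total at most $\sum_a a^{-2}<2$. So $\theta_t=S_t/(y+3)$ satisfies our assumptions. A second example has constant $d$ and the error-driven gain $g_s=\eta(1-\theta_s)$, with $\eta\in(0,1]$.

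**AI progress.** The AI is *improving* if $\varepsilon_t$ is nonincreasing and tends to zero almost surely. Its *progress exponent* is

$$\alpha_t=\frac{\log(1/\varepsilon_t)}{\log t},\qquad t\ge2.$$

For real $\alpha$, define

$$\Theta(\alpha)=\sup\{x\in[0,1]:d(x)<1-\alpha\},\qquad \sup\varnothing=0.$$

This function is nonincreasing, and it is positive exactly when $\alpha<1-d_0$. If $d$ is strictly increasing, then $\Theta$ is uniformly continuous and equals $d^{-1}(1-\alpha)$ whenever $d(0)\le1-\alpha\le d(1)$.

**The closed loop.** By the *closed loop* we mean the case in which $r(0)=0$, $d_0<1$, and

$$\varepsilon_t=E(R_{t-1}),\qquad E\text{ nonincreasing},\qquad E(k)=k^{-b+o(1)},\quad b>0.$$

For example, if failure modes have frequencies proportional to $i^{-1-b}$, removing the $k$ most common leaves an error rate of order $k^{-b}$. We put $\beta=b/(1+b)$. This is the progress exponent that the AI would attain with a perfect reviewer (Hutter, 2021; see also Lemma A.5).

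**Modes of convergence.** A set $\mathcal B$ of tasks has *density zero* if $|\mathcal B\cap[1,T]|=o(T)$. It has *logarithmic density zero* if $\sum_{t\in\mathcal B,\,t\le T}1/t=o(\log T)$, a weaker condition. We say that $\theta_t\to\theta$ *in density* if $\{t:|\theta_t-\theta|>\delta\}$ has density zero for every $\delta>0$.

**Relation to prior models.** Anonymous (2026) also lets inspection provide practice, at a rate $\kappa$, against a decay rate $\Delta$. As the error rate vanishes, its verified equilibrium tends to $\kappa/(\kappa+\Delta)$, which is zero if only repair provides practice. We isolate the repair channel. A constant floor due to inspection can be included in Theorem 3.1 by measuring skill above that floor, since that theorem permits $r(0)>0$.

## 3 THEORETICAL RESULTS

Proofs appear in Appendix A.

**Skill under an improving AI.** The first result places no restriction on how the AI is trained.

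**Theorem 3.1 (Sustained skill).** *Suppose that the AI is improving and that $A_t=V$ for all but finitely many $t$. Then the following hold almost surely.*

*(a) For every $\delta>0$, outside a set of tasks of logarithmic density zero,*

$$\Theta(\alpha_t+\delta)-\delta\;\le\;\theta_t\;\le\;\Theta(\alpha_t-\delta)+\delta.\tag{3}$$

*(b) If $\liminf_t\alpha_t>0$, then for every $\delta>0$ the lower bound in (3) holds at every sufficiently large $t$.*

*(c) If $\alpha_t\to\alpha$ and $\Theta$ is continuous at $\alpha$, then $\theta_t\to\Theta(\alpha)$ in density. If also $\alpha>0$, then $\liminf_t\theta_t=\Theta(\alpha)$.*

For strictly increasing $d$, part (a) says that $\theta_t-\Theta(\alpha_t)$ tends to zero in logarithmic density. The exceptional set allows for the spike after each repair and for the lag after an abrupt improvement of the AI. Part (b) allows no exceptions: under polynomial progress, there is a last time at which skill falls appreciably below the predicted level.

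In the Pavlik–Anderson model with $\varepsilon_t=t^{-\alpha+o(1)}$, memory strength converges in density to

$$\frac{\max\{1-\alpha-d_0,\,0\}}{c}.$$

Making the AI a million times more reliable on every task leaves this limit unchanged. Raising its progress exponent lowers any positive limit. With constant $d$ and error-driven gains the law is all or nothing: skill tends to one if $\alpha+d<1$, and to zero in density if $\alpha+d>1$.

The mechanism is a balance of counts. Holding skill near $x$ for $T$ tasks takes about $T^{d(x)}$ practice events, and the AI supplies about $T^{1-\alpha}$ errors. A proof must overcome two difficulties. Low skill suppresses detection and so can perpetuate itself. Extra practice can also do harm, because it makes later traces fade faster, so a monotone coupling is not available. We instead bound the exposure to errors at low skill directly (Lemma A.3). We then show that skill at any one task nearly dominates its average over a suitable earlier window (Lemma A.4).

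**An AI that learns from its reviewer.** In the closed loop, the progress exponent is itself an outcome.

**Theorem 3.2 (Closed-loop scaling law).** *In the closed loop, suppose that $A_t=V$ for all but finitely many $t$. Then almost surely*

$$\varepsilon_t=t^{-\min\{\beta,\,1-d_0\}+o(1)}.$$

*If $\Theta$ is continuous at $\beta$, then almost surely $\theta_t\to\Theta(\beta)$ in density and $\liminf_t\theta_t=\Theta(\beta)$.*

When $\beta<1-d_0$, forgetting has no effect on the AI's exponent. When $\beta>1-d_0$, the reviewer's skill vanishes and corrections become scarce. All AIs in this range have the same exponent $1-d_0$, however steep their learning curves.

**Optimal workflows.** A planner could interrupt delegation to give the reviewer practice. We evaluate a policy by

$$J_T=m_T+\sum_{t\le T:\,A_t\ne M}\varepsilon_t .$$

This charges for each manual task and for each expected AI error, whether it is repaired or missed. Inspection is free. Any other positive weights on the two terms give the same exponents. Put

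$$\nu=\begin{cases}1-\beta,&\beta\le1-d_0,\\[3pt] \dfrac{1-\beta+\beta d_0}{1+\beta},&\beta>1-d_0.\end{cases}$$

In the second case, $1-\beta<\nu<d_0$.

**Theorem 3.3 (Optimal policies).** *In the closed loop, the following hold almost surely.*

*(a) Every policy has $J_T\ge T^{\nu-o(1)}$.*

*(b) If $\beta\le1-d_0$, verifying every task after the first gives $J_T=T^{\nu+o(1)}$. If $\beta>1-d_0$, that policy gives $T^{d_0+o(1)}$. In this case $T^{\nu+o(1)}$ is attained by working manually when $\theta_t\le t^{\nu-d_0}$ and verifying otherwise.*

*(c) Suppose that $\Theta$ is continuous at $\beta$ and that a policy has $J_T=T^{\nu+o(1)}$. Then $\{t:\theta_t>\Theta(\beta)+\delta\}$ has density zero for every $\delta>0$.*

Thus $\Theta(\beta)$ is both the level that verification sustains unaided and the highest level compatible with the optimal cost exponent. When $\beta>1-d_0$, an optimal planner slows the loss of skill but does not prevent it. For example, take $d_0=1/2$ and $\beta=3/4$. The cost exponent is $1/4$ with a perfect reviewer, $1/2$ under constant verification, and $5/14$ under an optimal policy.

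An institution may still require a higher level for safety. A vanishing share of manual work suffices.

**Corollary 3.4 (Price of a skill requirement).** *In the closed loop, let $\tau\in(0,1)$ satisfy $1-\beta<d(\tau)<1$. The policy that works manually when $\theta_t\le\tau$ and verifies otherwise has $m_T=O(T^{d(\tau)})$ and, almost surely, $\varepsilon_t=t^{-\beta+o(1)}$. Conversely, any policy that keeps $\theta_t\ge\tau$ on a set of positive lower density has $m_T\ge T^{d(\tau)-o(1)}$ almost surely.*

This policy is the analogue of the manual–verified boundary in Anonymous (2026, Corollary C.5), where the manual share is a positive constant. Here the share is $O(T^{d(\tau)-1})$, and it restores the AI's full scaling exponent.

## 4 ROBUSTNESS AND INTERPRETATION

**Reviewers who may stop verifying.** Anonymous (2026) shows that a myopic worker delegates without checking below a skill cutoff. Its simulations show random escape across that cutoff from a stable equilibrium. Consider a fixed cutoff $\tau_P\in(0,1)$. The reviewer must verify tasks $2,\dots,T_0$. Afterwards the reviewer chooses $P$ when $\theta_t\le\tau_P$ and $V$ otherwise. A fixed cutoff corresponds to a reward per detected error that grows like $1/\varepsilon_t$, so that the expected reward per task stays bounded. With a fixed reward and a positive inspection cost, a myopic reviewer would stop once errors were rare enough.

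**Proposition 4.1 (Durability).** *In the closed loop, let $\Theta$ be continuous at $\beta$. If $\tau_P<\Theta(\beta)$, the probability that the reviewer verifies forever and $\varepsilon_t\to0$ tends to one as $T_0\to\infty$. If $\tau_P>\Theta(\beta)$, then for every $T_0$ the reviewer almost surely switches to $P$ permanently, and $\varepsilon_t$ stops at a positive value.*

Take $d$ strictly increasing, $\tau_P<\Theta(0)$, and $E(k)=(1+k)^{-b}$. For small $b$ and large $T_0$, the AI reaches zero error with probability close to one. For large $b$, the AI is better after every positive number of repairs, yet it almost surely stalls.

**Separate production and verification skills.** Let a production skill $\varphi_t$ be built from the same practice events by (2), with its own gains and exponent $\tilde d(\varphi_s)$. Define $\tilde\Theta$ from $\tilde d$. Detection depends only on $\theta_t$.

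**Proposition 4.2 (Two skills).** *Under the assumptions of Theorem 3.1, suppose that $\alpha_t\to\alpha\in(0,1-d_0)$ and that $\tilde\Theta$ is continuous at $\alpha$. Then almost surely $\liminf_t r(\theta_t)>0$ and $\varphi_t\to\tilde\Theta(\alpha)$ in density.*

In particular, if $1-\tilde d(0)<\alpha<1-d_0$, detection remains effective while production skill tends to zero in density.

**Arbitrary forgetting curves.** Outside the power-law family, the relevant quantity is the area under the forgetting curve. Replace the trace in (2) by $w_s(t-s)$. Assume that each $w_s\ge0$ is nonincreasing, that all the $w_s$ lie below one function $\bar w$ tending to zero, and that $\theta_t\le1$. Fix $x\in[0,1)$ and a curve $w\ge0$, and put $W(T)=\sum_{a\le T}w(a)$.

**Proposition 4.3 (General curves).** *Suppose that the AI is improving and that $A_t=V$ for all but finitely many $t$. Then the following hold almost surely.*

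*(a) If $r(0)>0$, $w_s\ge w$ whenever $\theta_s\le x$, and $\varepsilon_TW(T)\to\infty$, then $\{t:\theta_t\le x\}$ has density zero.*

*(b) If $w_s\le w$ whenever $\theta_s>x$, and $W(T)\,T^{-1}\sum_{t\le T}\varepsilon_t\to0$, then $\{t:\theta_t>x+\delta\}$ has density zero for every $\delta>0$.*

If all traces lie below one summable curve, as under exponential forgetting, part (b) with $x=0$ shows that repair sustains no skill against any improving AI.

## 5 CONCLUSION, LIMITATIONS, AND IMPLICATIONS

With power-law memory, verification can sustain skill even as errors vanish. The sustained level is found by comparing the exponent of AI progress with the exponent of human forgetting. The same comparison decides whether an AI trained on repairs keeps its scaling law, and whether a planner can improve the cost exponent by assigning manual work.

These results use a different memory law from Anonymous (2026) and do not contradict its theorems. They are also asymptotic. A constant factor in the error rate moves $\alpha_t$ by order $1/\log t$, which can matter at realistic horizons. The Pavlik–Anderson model was fitted to vocabulary learning, and we have not tested it on reviewers. We assume a single error type and concave detection, and Theorem 3.3 does not charge for inspection.

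The theory points to a specific measurement: how the durability of a repair depends on the reviewer's skill when it is made. Together with the AI's learning curve, that function determines the long-run outcome in this model.

## A PROOFS FROM SECTIONS 3 AND 4

Implicit constants and $o(1)$ terms may depend on the sample path. Write

$$n_x(T)=\#\{s\le T:X_s=1,\ \theta_s\le x\},\qquad Z_x(T)=\sum_{a=1}^Ta^{-d(x)}.$$

Since $X_1=1$ and $\theta_1=0$, we have $n_x(T)\ge1$. Also, $Z_x$ is bounded if $d(x)>1$, and $Z_x(T)\le T^{1-d(x)}(1+\log T)$ otherwise.

### A.1 Bounds on skill, practice, and exposure

**Lemma A.1 (Pathwise bounds).** *Let $x\in[0,1)$ and $\delta\in(0,1)$. For every practice sequence:*

*(a) $\theta_t\ge g(x)\,n_x(t-1)\,t^{-d(x)}$.*

*(b) $\sum_{t\le T}\theta_t\le N_TZ_0(T)$.*

*(c) There is a constant $C$, depending only on $x$, $\delta$ and $d$, such that for all $1\le U\le T$,*

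$$\#\{t\le T:(U/t)^{d_0}\le\delta/2,\ \theta_t>x+\delta\}\le C\,(N_T-N_{U-1})\,Z_x(T).$$

*In particular,*

$$\#\{t\le T:\theta_t>x+\delta\}=O\big(N_TZ_x(T)\big).\tag{4}$$

*Proof.* Parts (a) and (b) follow from (2) and the monotonicity of $d$.

For (c), let $t\ge U$ and put $Y_t=\sum_{U\le s<t}X_s(t-s)^{-d(x)}$. We split the traces at time $t$ into three groups.

- Traces formed before $U$ totalled $\theta_U\le1$ at time $U$. Each has since been multiplied by $\big(\frac{U-s}{t-s}\big)^{d(\theta_s)}\le(U/t)^{d_0}$.
- Later traces formed at skill above $x$ total at most $Y_t$.
- Among the remaining traces, if there are any, let $\sigma$ be the last. Those before $\sigma$ total at most $\theta_\sigma\le x$, because traces only decrease. The trace at $\sigma$ contributes at most $(t-\sigma)^{-d_0}\le Y_t^{d_0/d(x)}$.

Therefore

$$\theta_t\le x+(U/t)^{d_0}+Y_t+Y_t^{d_0/d(x)}.$$

Every task counted in (c) thus has $Y_t$ above a positive constant. Since $\sum_{U\le t\le T}Y_t\le(N_T-N_{U-1})Z_x(T)$, the bound follows. Taking $U=1$ gives (4). ∎

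**Lemma A.2 (Concentration).** *Let $\pi_t\in\{0,1\}$ be determined before task $t$. Almost surely, for all large $T$ and all intervals $I\subseteq[1,T]$,*

$$\sum_{I}\pi_tX_t\le2\sum_I\pi_tq_t+4\log T,\qquad \sum_I\pi_tq_t\le2\sum_I\pi_tX_t+8\log T.$$

*Proof.* Given the history, $e^{\pi_tX_t}$ has mean at most $e^{(e-1)\pi_tq_t}$, and $e^{-\pi_tX_t}$ has mean at most $e^{-(1-1/e)\pi_tq_t}$. Hence, for fixed $I$, each of

$$\exp\sum_I\pi_t\big(X_t-(e-1)q_t\big),\qquad \exp\sum_I\pi_t\big((1-1/e)q_t-X_t\big)$$

has mean at most one. Each therefore exceeds $T^4$ with probability at most $T^{-4}$. There are at most $T^2$ intervals, so the Borel–Cantelli lemma applies. Finally, $e-1<2$ and $1-1/e>1/2$. ∎

We work on the event that Lemma A.2 holds for $\pi_t=1$, for $\pi_t=\mathbf 1\{A_t=V\}$, and for $\pi_t=\mathbf 1\{\theta_t\le x\}$ with every rational $x$.

The next lemma does not assume that $\varepsilon_t$ is monotone. It applies even to an AI that observes the reviewer and times its errors.

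**Lemma A.3 (Exposure at low skill).** *Suppose that $q_t\ge c\,\varepsilon_t\theta_t$ for all $t\ge t_0$, where $c>0$ and $t_0\ge2$ may depend on the path. Then for every rational $x\in(0,1)$,*

$$\sum_{t\le T}\varepsilon_t\mathbf 1\{\theta_t\le x\}=O\big(T^{d(x)}\log T\big).$$

*Proof.* For $0\le k\le\log_2T$, let $I_k$ be the interval of tasks $t\in[t_0,T]$ with $2^k\le n_x(t-1)<2^{k+1}$. These intervals cover $[t_0,T]$. Each $I_k$ contains at most $2^k$ practice events at skill at most $x$, since every such event increases $n_x$.

On $I_k$, Lemma A.1(a) gives $q_t\ge c\,g(x)2^kT^{-d(x)}\varepsilon_t$. By Lemma A.2,

$$c\,g(x)\,2^kT^{-d(x)}\sum_{t\in I_k}\varepsilon_t\mathbf 1\{\theta_t\le x\}\le2^{k+1}+8\log T.$$

Divide by $2^k$ and sum over $k$. The right side sums to $O(\log T)$. ∎

**Lemma A.4 (No isolated dips).** *Let $0<x<y$ and $\eta\in(0,1)$. For all sufficiently large $t$, uniformly over practice sequences, the conditions*

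$$N_t\le t^{1-\eta},\qquad \#\{u\le t:\theta_u\le y\}\le t^{1-\eta}$$

*imply $\theta_t>x$.*

*Proof.* Choose an integer $B\ge3$ such that $\rho:=(1-2/B)^{d(1)}$ satisfies $\rho y>x$. Put $L_k=B^k\lceil t^{1-\eta/4}\rceil$.

The number of $k\ge0$ with $L_{k+1}\le t$ is of order $\log t$. The age bands $(L_k,L_{k+1}]$ are disjoint, and $\theta_t\le1$. So there is $L=L_k$, with $BL\le t$, such that traces whose age at time $t$ lies in $(L,BL]$ contribute $O(1/\log t)$ to $\theta_t$.

Let $\mathcal J=\{t-2L,\dots,t-L-1\}$, and let $\bar\theta$ be the average of $\theta_u$ over $u\in\mathcal J$. Since $L\ge t^{1-\eta/4}$, the second condition gives

$$\bar\theta\ge y\,(1-t^{1-\eta}/L)=y-o(1).$$

We now bound $\bar\theta$ from above. Every trace present at some $u\in\mathcal J$ has age greater than $L$ at time $t$. For any $s$ and any $p\in(0,1)$,

$$\frac1L\sum_{u\in\mathcal J,\,u>s}(u-s)^{-p}\le\frac1L\sum_{a=1}^La^{-p}\le\frac{L^{-p}}{1-p}.\tag{5}$$

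There are three kinds of trace.

- *Age greater than $BL$.* Here $(u-s)/(t-s)\ge1-2/B$ for all $u\in\mathcal J$. These traces contribute at most $\theta_t/\rho$ to $\bar\theta$.
- *Age in $(L,BL]$ and exponent at most $1-\eta/2$.* By (5) and $t-s\le BL$, such a trace contributes to $\bar\theta$ at most $2B/\eta$ times its contribution to $\theta_t$. The total is $O(1/\log t)$.
- *Age in $(L,BL]$ and exponent above $1-\eta/2$.* Apply (5) with $p=1-\eta/2$. The total is at most $(2/\eta)N_tL^{-(1-\eta/2)}\le(2/\eta)t^{-\eta/4}$.

Hence $y-o(1)\le\theta_t/\rho+o(1)$. It follows that $\theta_t\ge\rho y-o(1)>x$ for large $t$. ∎

### A.2 Proof of Theorem 3.1: sustained skill

The proof uses only that the AI is improving and that, for some $c>0$,

$$c\,\varepsilon_t\theta_t\le q_t\le\varepsilon_t\quad\text{for all large }t.\tag{6}$$

This holds under verification by (1). It suffices to treat rational $\delta\in(0,1)$. Let $G$ be the finite set of multiples of $\delta/3$ in $(0,1)$.

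*Lower bound.* Suppose that $\theta_t<\Theta(\alpha_t+\delta)-\delta$. Then there are $x,y\in G$ with

$$\theta_t<x<y<\Theta(\alpha_t+\delta).$$

The last inequality gives $d(y)<1-\alpha_t-\delta$, that is, $\varepsilon_t>t^{d(y)-1+\delta}$. Since $\varepsilon_u\ge\varepsilon_t$ for $u\le t$, Lemma A.3 yields

$$\#\{u\le t:\theta_u\le y\}=O(t^{1-\delta}\log t).\tag{7}$$

Fix $y$ and consider the violating tasks up to $T$ that are associated with it. Each has skill at most $y$. Applying (7) at the last of them shows that there are $O(T^{1-\delta}\log T)$ such tasks. Since $G$ is finite, the lower bound fails only on a set of density zero.

Now suppose that $\liminf\alpha_t>0$. By (6) and Lemma A.2, $N_t=O(t^{1-\eta'})$ for some $\eta'\in(0,1)$. Fix $\eta<\min\{\eta',\delta\}$. At any sufficiently large violating task, (7) supplies the remaining condition of Lemma A.4. That lemma gives $\theta_t>x$, a contradiction. This proves (b).

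*Upper bound.* Suppose that $\theta_t>\Theta(\alpha_t-\delta)+\delta$. Then some $x\in G$ satisfies $x>\Theta(\alpha_t-\delta)$ and $\theta_t>x+\delta/2$. The first inequality gives $d(x)\ge1-\alpha_t+\delta$. So it suffices to fix $x\in G$, put $\lambda=1-d(x)<1$, and bound the set

$$\mathcal B=\{t:\alpha_t\ge\lambda+\delta,\ \theta_t>x+\delta/2\}.$$

Let $D_j=[2^j,2^{j+1})$, $e_j=\varepsilon_{2^j}$, and $f_j=2^{-j}|\mathcal B\cap D_j|$. Choose an integer $h$ with $2^{-hd_0}\le\delta/4$. Apply Lemma A.1(c) with $\delta/2$ in place of $\delta$, with $U=2^{j-h}$ and $T=2^{j+1}$. Bound the number of practice events in $[U,T]$ by (6) and Lemma A.2. This gives

$$f_j=O\big((e_{j-h}+j2^{-j})\,Z_x(2^{j+1})\big).$$

If $\lambda<0$, then $Z_x$ is bounded and $f_j\to0$. Hence $\mathcal B$ has density zero.

Suppose that $\lambda\ge0$. Then $Z_x(2^{j+1})=O(j2^{j\lambda})$. Call $j>h$ *exceptional* if $D_j$ meets $\mathcal B$ and

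$$e_{j-h}>2^{-j(\lambda+\delta/2)}.$$

Along the other indices, $f_j\to0$.

If $D_j$ meets $\mathcal B$, monotonicity of $\varepsilon_t$ gives $e_{j+1}\le2^{-j(\lambda+\delta)}$. So if $j$ and $j'>j+h$ are both exceptional, then

$$2^{-j'(\lambda+\delta/2)}<e_{j'-h}\le e_{j+1}\le2^{-j(\lambda+\delta)}.$$

This forces $j'/j>(\lambda+\delta)/(\lambda+\delta/2)$, a constant greater than one. Only $O(\log n)$ indices up to $n$ are therefore exceptional. Since $\sum_{t\in\mathcal B\cap D_j}1/t\le f_j\le1$, the set $\mathcal B$ has logarithmic density zero. This proves (a).

*Convergent exponent.* Suppose that $\alpha_t\to\alpha$. Infinitely many exceptional indices would imply both $\alpha\le\lambda+\delta/2$ and $\alpha\ge\lambda+\delta$. So there are only finitely many, and $f_j\to0$. Thus, outside a set of density zero,

$$\Theta(\alpha+2\delta)-\delta\le\theta_t\le\Theta(\alpha-2\delta)+\delta.$$

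Continuity of $\Theta$ at $\alpha$ gives convergence in density. This implies $\liminf\theta_t\le\Theta(\alpha)$, and (b) gives the reverse inequality when $\alpha>0$. ∎

### A.3 Proof of Theorem 3.2: the closed-loop scaling law

Define the effective number of reviews by $H_T=\sum_{t\le T:\,A_t=V}r(\theta_t)$. By $r(0)=0$, (1) and Lemma A.1(b),

$$H_T\le\min\{T,\ N_TT^{1-d_0+o(1)}\}.\tag{8}$$

**Lemma A.5 (Learning from effective reviews).** *In the closed loop, under every policy, almost surely*

$$R_T\le T^{o(1)}(1+H_T)^{1-\beta},\qquad \varepsilon_T=T^{o(1)}(1+H_T)^{-\beta}.$$

*Proof.* Put $k=\lfloor R_T/2\rfloor$. The tasks after the $k$th repair and up to $T$ contain at least $k$ repairs, and they have $\varepsilon_t\le E(k)$. Lemma A.2 gives

$$k\le2E(k)H_T+4\log T.$$

Hence $k\le8\log T$ or $k/E(k)\le4H_T$. Since $k/E(k)=k^{1+b+o(1)}$ and $1/(1+b)=1-\beta$, the first claim follows.

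Next, $\varepsilon_T\ge E(R_T)\ge T^{-o(1)}(1+H_T)^{-b(1-\beta)}$, and $b(1-\beta)=\beta$. In the other direction, monotonicity of $\varepsilon_t$ and Lemma A.2 give

$$\varepsilon_T(1+H_T)\le1+\sum_{t\le T:\,A_t=V}q_t\le1+2R_T+8\log T\le T^{o(1)}(1+H_T)^{1-\beta}.\qquad∎$$

This proof uses no property of $r$ beyond $r\le1$, so it also covers a perfect reviewer. In particular, every policy satisfies

$$R_T\le T^{1-\beta+o(1)},\qquad \varepsilon_T\ge T^{-\beta-o(1)}.\tag{9}$$

*Proof of the theorem.* Here $N_T=R_T+O(1)$. Combining (8) with Lemma A.5 gives

$$1+H_T\le T^{1-d_0+o(1)}(1+H_T)^{1-\beta}.$$

So $(1+H_T)^\beta\le T^{1-d_0+o(1)}$, and therefore $\varepsilon_T\ge T^{-(1-d_0)-o(1)}$. With (9), this shows that $\limsup\alpha_T\le\min\{\beta,1-d_0\}$.

For the converse, fix a rational $x\in(0,1)$ and consider each large $T$. If at least half of the first $T$ tasks have skill at most $x$, Lemma A.3 gives $\varepsilon_T=O(T^{d(x)-1}\log T)$. Otherwise $H_T\ge r(x)(T/2-O(1))$, and Lemma A.5 gives $\varepsilon_T\le T^{-\beta+o(1)}$. Hence $\liminf\alpha_T\ge\min\{\beta,1-d(x)\}$. Let $x\downarrow0$.

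If $\beta\le1-d_0$, then $\alpha_t\to\beta$, and the claims about skill follow from Theorem 3.1(c). If $\beta>1-d_0$, then Lemma A.1(b) and (9) give $\sum_{t\le T}\theta_t\le T^{2-\beta-d_0+o(1)}=o(T)$. So skill tends to $0=\Theta(\beta)$ in density. ∎

### A.4 Proofs of Theorem 3.3 and Corollary 3.4: optimal policies

*Part (a).* Each of the first $T$ tasks contributes at least $\varepsilon_T$ to $J_T$, so $J_T\ge T\varepsilon_T$. Also $J_T\ge1$ and $J_T\ge\sum_{t\le T}q_t$. By Lemma A.2,

$$N_T\le2J_T+4\log T.\tag{10}$$

From (9) we get $J_T\ge T^{1-\beta-o(1)}$. From (8), (10) and Lemma A.5 we get

$$J_T\ge T^{1-o(1)}\big(J_TT^{1-d_0}\big)^{-\beta}.$$

This rearranges to $J_T^{1+\beta}\ge T^{1-\beta+\beta d_0-o(1)}$. The two bounds prove (a).

*Part (b).* By Theorem 3.2, constant verification has $J_T=T^{\max\{1-\beta,\,d_0\}+o(1)}$.

Now let $\beta>1-d_0$ and use the stated rule. Fix $x\in(0,1)$. Since $t^{\nu-d_0}\to0$, all but finitely many manual tasks occur at skill at most $x$. At the last manual task $s\le T$, Lemma A.1(a) gives

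$$g(x)\,(m_T-O(1))\,s^{-d(x)}\le\theta_s\le s^{\nu-d_0}.$$

Thus $m_T=O(T^{\nu+d(x)-d_0})$. Letting $x\downarrow0$ gives $m_T\le T^{\nu+o(1)}=o(T)$.

Every other task up to $T$ is verified at skill above $T^{\nu-d_0}$. By (1), $H_T\ge r(1)(T-m_T)T^{\nu-d_0}$. Lemma A.5 then gives

$$\varepsilon_T\le T^{-\beta(1+\nu-d_0)+o(1)}=T^{\nu-1+o(1)},$$

where the equality is the definition of $\nu$. Summing over tasks gives $J_T\le T^{\nu+o(1)}$.

*Part (c).* By (10), $N_T\le T^{\nu+o(1)}$. If $\beta>1-d_0$, then $\nu<d_0$, and Lemma A.1(b) gives $\sum_{t\le T}\theta_t=o(T)$.

Otherwise $\nu=1-\beta$, and we may assume $\Theta(\beta)<1$. Let $x\in(\Theta(\beta),1)$. By continuity, $x>\Theta(\beta-\zeta)$ for some $\zeta>0$, so $d(x)\ge\nu+\zeta$. Since also $\nu<1$, we have $N_TZ_x(T)=o(T)$. Apply (4) with $x$ close to $\Theta(\beta)$. ∎

*Proof of Corollary 3.4.* At the last manual task up to $T$, Lemma A.1(a) gives $g(\tau)(m_T-1)T^{-d(\tau)}\le\tau$. So $m_T=O(T^{d(\tau)})=o(T)$. Then $H_T\ge r(\tau)(T-m_T)$, and Lemma A.5 gives $\varepsilon_T=T^{-\beta+o(1)}$.

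For the converse, take $x<\tau$ and $0<\delta<\tau-x$. The left side of (4) is at least a constant times $T$, so $N_T\ge T^{d(x)-o(1)}$. Letting $x\uparrow\tau$ gives $N_T\ge T^{d(\tau)-o(1)}$. By (9) and $1-\beta<d(\tau)$, repairs are a vanishing fraction of this count. ∎

### A.5 Proofs from Section 4

*Proof of Proposition 4.1.* Couple the process with one that verifies every task after the first, so that the two agree until $P$ is first chosen. Apply Theorem 3.2 to the second process.

If $\tau_P<\Theta(\beta)$, its skill is at most $\tau_P$ only finitely often, almost surely. The probability that this happens after $T_0$ tends to zero as $T_0\to\infty$. If it does not happen, the processes agree forever and $\varepsilon_t\to0$.

If $\tau_P>\Theta(\beta)$, its skill is at most $\tau_P$ infinitely often, so the first process eventually chooses $P$. Skill cannot increase without practice. The choice is therefore permanent, and $R_t$ is constant from then on. ∎

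*Proof of Proposition 4.2.* Since $\alpha<1-d_0$, we have $\Theta(\alpha+2\delta)>\delta$ for small $\delta$. Theorem 3.1(b) gives $\liminf\theta_t>0$, and (1) gives $\liminf r(\theta_t)>0$. Hence, for some $c>0$ and all large $t$,

$$c\,\varepsilon_t\varphi_t\le c\,\varepsilon_t\le q_t\le\varepsilon_t.$$

This is (6) for $\varphi$, so the proof of Theorem 3.1 applies to $\varphi$. ∎

*Proof of Proposition 4.3.* We use Lévy's extension of the Borel–Cantelli lemmas (Williams, 1991, §12.15). For adapted events, almost surely either their count and the sum of their conditional probabilities are both finite, or the ratio of the two partial sums tends to one.

For (a), each trace counted by $n_x(T)$ contributes at least $W(T)$ to $\sum_{t\le2T}\theta_t\le2T$. So $n_x(T)\le2T/W(T)$. Lévy's lemma gives $\sum_{t\le T}q_t\mathbf 1\{\theta_t\le x\}=O(n_x(T))$. All but finitely many tasks $t\le T$ have $q_t\ge r(0)\varepsilon_T$. Therefore

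$$\#\{t\le T:\theta_t\le x\}=O\!\left(1+\frac{T}{\varepsilon_TW(T)}\right)=o(T).$$

For (b), Lévy's lemma gives $N_T=O(\sum_{t\le T}\varepsilon_t)=o(T)$. For $t\ge2$, let $\sigma<t$ be the last practice event at skill at most $x$. As in Lemma A.1(c),

$$\theta_t\le x+\bar w(t-\sigma)+\sum_{s<t}X_sw(t-s).$$

The second term exceeds $\delta/2$ only within a bounded distance of a practice event, hence on $O(N_T)=o(T)$ tasks. The third term sums over $t\le T$ to at most $N_TW(T)=o(T)$, so it exceeds $\delta/2$ on $o(T)$ tasks. ∎
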